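\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\numberwithin{equation}{section}

\title[A pigeonhole proof of conjugate phase retrieval on graphs]{A pigeonhole proof of conjugate phase retrieval on graphs, with applications in shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the main theorem of Cheng, Wu and Xian on conjugate phase retrieval of graph signals. Suppose that the triangles of a graph cover its vertices and are connected through non-collinear edges. The theorem states that the magnitudes of a signal $\mathbf f$ at the vertices, and of its differences along the edges, then determine $\mathbf f$ up to a unimodular constant and conjugation. If $\mathbf g$ has the same measurements, a single identity shows that one of the quotients $\mathbf g/\mathbf f$ and $\overline{\mathbf g}/\mathbf f$ is constant on each edge. The theorem follows because a triangle has three edges and there are only two quotients. The proof uses no linear algebra and quotes no earlier result. We then deduce the known sampling theorems in the Paley-Wiener space and in shift-invariant spaces, including a theorem of McDonald, for which no Hadamard factorization is needed.
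\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval originates in crystallography and optics \cite{millane,walther}, where a detector records only the intensity of a wave. Its mathematical theory asks when the magnitudes of linear measurements identify a vector or a function, see \cite{balan,CCS,thakur} and references therein. Two standard signal models are the shift-invariant space
\begin{equation}\label{V.def}
V^p(\phi)=\Big\{\sum_{n\in\Z}c_n\phi(\cdot-n):\ (c_n)_{n\in\Z}\in\ell^p(\Z)\Big\},\qquad 1\le p\le\infty,
\end{equation}
with a real-valued generator $\phi$, and the Paley-Wiener space
\begin{equation}\label{PW.def}
PW_B^2=\{f\in L^2(\R):\ \operatorname{supp}\mathcal Ff\subset[-B,B]\},\qquad B>0,
\end{equation}
where $\mathcal Ff(w)=\int_\R f(x)e^{-2\pi ixw}dx$. Both spaces are closed under conjugation, and for $|\lambda|=1$ the functions $\lambda f$ and $\lambda\overline f$ have the same modulus as $f$. Conjugate phase retrieval is the recovery of $f$ up to these ambiguities. The modulus alone is in general too little. For example, if $\phi$ has compact support and $N$ is large, then $\phi+\phi(\cdot-N)$ and $\phi-\phi(\cdot-N)$ have equal moduli, cf. \cite{CCS}. One therefore also measures magnitudes of differences.

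In \cite{mcdonald}, McDonald showed that $|f|$ and $|f(\cdot+c)-f|$ suffice for a bandlimited function when $c>0$ is small enough. Evans and Lai \cite{evans} treated real measurement vectors in finite dimensions. In \cite{LLW}, Lai, Littmann and Weber recovered generic bandlimited functions at three times the Nyquist rate by matching overlapping triples of samples. In \cite{CCS}, Chen, Cheng and Sun determined vector fields on graphs, up to an orthogonal matrix, when an associated graph of simplices is connected. Related uses of trilateration in phase retrieval appear in \cite{ni}. For a complex-valued graph signal $\mathbf f$, Cheng, Wu and Xian \cite[Theorem 2.2]{CWX} allowed degenerate triangles and proved that the connectivity of the resulting triangle graph $\mathcal G_{\mathbf f}$ is still sufficient.

In this paper, we give a simpler proof of this last theorem, in its full generality, see Theorem \ref{main.thm}. The arguments in \cite{CCS,CWX} pass to real vectors and use linear systems or orthogonal matrices. We stay in $\C$ and compare two signals with the same measurements through the quotients
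\[
u=\mathbf g/\mathbf f\qquad\text{and}\qquad v=\overline{\mathbf g}/\mathbf f .
\]
In these variables the measurement on an edge $(n,m)$ reads $(u_n-u_m)(v_n-v_m)=0$, and the desired conclusion is that $u$ or $v$ is constant. What remains is the pigeonhole principle. Remark \ref{compare.rem} compares this with the earlier proofs.

Several ingredients have precedents. The two alternatives on an edge express the classical fact that a cosine determines an angle up to sign, which underlies Moravcsik's graph criterion for scattering amplitudes \cite{moravcsik,wunderlich}. Unimodular quotients are used for entire functions in \cite{mcdonald,LLW}. The passage from one triangle to the next is as in \cite{CWX,LLW}. Our pigeonhole step resembles the monochromatic triangles in the red-blue edge colorings that Grasegger, Legersk\'y and Schicho \cite[Lemma 4.2]{GLS} use to study flexible frameworks. The contribution here is to combine the two quotients so that the theorem for a single triangle, on which the earlier proofs spend their effort, becomes immediate.

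In Sections \ref{pw.sec} and \ref{sis.sec}, we apply the argument to the spaces \eqref{PW.def} and \eqref{V.def}, see Theorems \ref{mc.thm}, \ref{pw.thm} and \ref{sis.thm}. These statements are known from \cite{CWX,LLW,mcdonald}, and the proof of Theorem \ref{main.thm} does not depend on them.

\section{Conjugate phase retrieval of signals on a simple graph}\label{graph.sec}

Let $\mathcal G=(V,E)$ be a finite or infinite simple graph, and let $\mathbf f=(f_n)_{n\in V}\in\C^V$. We say that $\mathbf f$ is \emph{determined on $\mathcal G$, up to a unimodular constant and conjugation}, if every $\mathbf g\in\C^V$ with
\begin{equation}\label{data.eq}
|g_n|=|f_n|,\ \ n\in V,\qquad\text{and}\qquad |g_n-g_m|=|f_n-f_m|,\ \ (n,m)\in E,
\end{equation}
equals $\lambda\mathbf f$ or $\lambda\overline{\mathbf f}$ for some $\lambda\in\C$ with $|\lambda|=1$.

Following \cite{CWX}, we call an edge $(n,m)$ \emph{non-collinear} if $f_n\overline{f_m}\ne f_m\overline{f_n}$, that is, if
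\begin{equation}\label{noncol.eq}
f_nf_m\ne0\qquad\text{and}\qquad \overline{f_n}/f_n\ne\overline{f_m}/f_m .
\end{equation}
A \emph{triangle} is a set of three pairwise adjacent vertices. The graph $\mathcal G_{\mathbf f}$ has the triangles of $\mathcal G$ as its vertices, two of them being adjacent when they share a non-collinear edge. The next theorem is \cite[Theorem 2.2]{CWX}.

\begin{theorem}\label{main.thm}
Suppose that every vertex of $\mathcal G$ lies in a triangle and that $\mathcal G_{\mathbf f}$ is connected. Then $\mathbf f$ is determined on $\mathcal G$, up to a unimodular constant and conjugation.
\end{theorem}

\begin{proof}
Let $\mathbf g$ satisfy \eqref{data.eq}. Both signals vanish outside $S=\{n: f_n\ne0\}$, so it suffices to show that one of the unimodular functions
\[
u_n=g_n/f_n,\qquad v_n=\overline{g_n}/f_n,\qquad n\in S,
\]
is constant. Since $u_nv_n=\overline{f_n}/f_n$, every edge $(n,m)$ with $n,m\in S$ satisfies
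\begin{equation}\label{key.eq}
\begin{aligned}
f_nf_m(u_n-u_m)(v_n-v_m)
&=\overline{f_n}f_m+f_n\overline{f_m}-g_n\overline{g_m}-\overline{g_n}g_m\\
&=|g_n-g_m|^2-|f_n-f_m|^2=0 .
\end{aligned}
\end{equation}
So $u$ or $v$ is constant on each such edge. It follows that \emph{$u$ or $v$ is constant on $T\cap S$ for each triangle $T$.} Indeed, if $T\subset S$, then one of the two functions is constant on two of the three edges, hence on $T$. Otherwise $T\cap S$ is at most an edge.

Fix a triangle $T_0$. Replacing $\mathbf g$ by $\overline{\mathbf g}$ exchanges $u$ and $v$, so we may assume that $u$ equals a constant $\lambda$ on $T_0\cap S$. Suppose that $u=\lambda$ on $T\cap S$ and that $T'$ shares a non-collinear edge $(n,m)$ with $T$. By \eqref{noncol.eq}, we have $n,m\in S$ and $u_nv_n\ne u_mv_m$, so $v_n\ne v_m$. Hence it is $u$ that is constant on $T'\cap S$, with value $u_n=\lambda$. As $\mathcal G_{\mathbf f}$ is connected and the triangles cover $V$, we conclude that $u=\lambda$ on $S$.
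\end{proof}

\begin{remark}\label{compare.rem}
{\rm The proof in \cite{CWX} rotates both signals at one vertex and matches real and imaginary parts at a second. It then solves a $2\times2$ real system for the third vertex, and again for a neighboring triangle. Since it starts from a non-collinear edge, a triangle without one requires a separate argument, given in part (a) of the proof of \cite[Proposition 4.1]{CWX}.

The shortest other route that we know is to apply the theorem of \cite{CCS} for complete graphs to each triangle, and to glue the resulting orthogonal matrices as in rigidity theory, cf. \cite{CGT}. This relies on the theorem that two families with the same Gram matrix differ by an orthogonal matrix, which is proved in \cite{CCS} by Gram-Schmidt orthogonalization and completion of bases. It also relies on the classification of $2\times2$ orthogonal matrices to return to $\C$. In the proof above, \eqref{key.eq} and the pigeonhole sentence replace both results, and collinear and non-collinear triangles are treated alike. The Gram matrix route works in every dimension, whereas ours is specific to complex-valued signals.}
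\end{remark}

The proof of Theorem \ref{main.thm} uses only that the triangles in \emph{one} connected component of $\mathcal G_{\mathbf f}$ cover $V$. This gives the recovery statements for the two graph models in \cite[Theorems 2.4 and 2.5]{CWX}.

\begin{theorem}\label{models.thm}
In each of the following cases, $\mathbf f$ is determined on $\mathcal G$, up to a unimodular constant and conjugation.
\begin{enumerate}
\item[(a)] There is a non-collinear edge $(k,l)$, and every other vertex is adjacent to both $k$ and $l$.
\item[(b)] $V=\Z$ or $V=\Z/N\Z$ with $N\ge3$, the edges are $(n,n+1)$ and $(n,n+2)$ for $n\in V$, and every edge $(n,n+1)$ is non-collinear.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $V=\{k,l\}$, use \eqref{key.eq}. Otherwise the triangles $\{n,k,l\}$, $n\ne k,l$, cover $V$ and share the edge $(k,l)$.

(b) The triangles $T_n=\{n-1,n,n+1\}$ cover $V$, and $T_n$ and $T_{n+1}$ share the edge $(n,n+1)$.
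\end{proof}

The identity \eqref{key.eq} remains useful when there is no triangle from which either of the earlier arguments could start. We illustrate this with a cycle, cf. the consistency relations in \cite{wunderlich}.

\begin{example}
{\rm Let $\mathcal G$ be the cycle with consecutive vertices $1,2,3,4$. Let $\mathbf f$ have no zeros, put $w_n=\overline{f_n}/f_n$, and assume that
\[
w_1\ne w_3,\qquad w_2\ne w_4,\qquad w_1w_3\ne w_2w_4 .
\]
Given $\mathbf g$ satisfying \eqref{data.eq}, label each edge by one of $u,v$ that is constant on it, and recall that $w=uv$. Up to rotation, the pattern $u,u,v,v$ gives $w_1=w_3$ or $w_2=w_4$, and the pattern $u,v,u,v$ gives $w_1w_3=w_2w_4$. So three edges carry the same label, and that function is constant. Thus $\mathbf f$ is determined on $\mathcal G$, up to a unimodular constant and conjugation.}
\end{example}

\section{Conjugate phase retrieval of functions in the Paley-Wiener space}\label{pw.sec}

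We use two classical facts. Functions in $PW_B^2$ are bounded and real-analytic on $\R$. Moreover, by the Whittaker-Shannon-Kotel'nikov (WSK) sampling theorem, a function in $PW_B^2$ that vanishes on $x_0+c\Z$, where $x_0\in\R$ and $0<c\le\frac1{2B}$, is zero.

The next statement is \cite[Theorem 3.2]{CWX}, see also \cite[Theorem 1]{LLW}. Both papers deduce it from McDonald's theorem \cite{mcdonald}, whose proof uses Hadamard factorization. We obtain it from \eqref{key.eq}, with analyticity taking the place of the pigeonhole principle.

\begin{theorem}\label{mc.thm}
Let $0<c\le\frac1{2B}$, and let $f,g\in PW_B^2$ satisfy
\begin{equation}\label{mc.eq}
|g(x)|=|f(x)|\qquad\text{and}\qquad |g(x+c)-g(x)|=|f(x+c)-f(x)|
\end{equation}
for all $x\in\frac1{4B}\Z$. Then $g=\lambda f$ or $g=\lambda\overline f$ for some unimodular constant $\lambda$.
\end{theorem}

\begin{proof}
The squares of the four functions in \eqref{mc.eq} belong to $PW_{2B}^2$, so \eqref{mc.eq} holds on $\R$ by the WSK theorem. In particular, we may assume $f\not\equiv0$. Applying \eqref{key.eq} to the points $x+c$ and $x$ and clearing denominators, we get
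\[
\big(g(x+c)f(x)-g(x)f(x+c)\big)\big(\overline{g(x+c)}f(x)-\overline{g(x)}f(x+c)\big)=0,\qquad x\in\R .
\]
This also holds where $f(x)f(x+c)=0$, since both factors vanish there. The factors are real-analytic, so one of them vanishes identically. After replacing $g$ by $\overline g$ if necessary, it is the first. As $f$ has at most countably many zeros, some set $x_0+c\Z$ contains none of them. On this set $g/f$ is a unimodular constant $\lambda$, and the WSK theorem gives $g=\lambda f$.
\end{proof}

The two graphs in Theorem \ref{models.thm} yield the sampling schemes at three times the Nyquist rate in \cite[Theorems 3.3 and 3.4]{CWX}. The second scheme goes back to \cite{LLW}.

\begin{theorem}\label{pw.thm}
Let $f\in PW_B^2$, $x_0\in\R$ and $f_n=f(x_0+\frac n{2B})$, $n\in\Z$. Each of the following families determines $f$ in $PW_B^2$, up to a unimodular constant and conjugation:
\begin{enumerate}
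\item[(a)] $|f_n|$, $|f_n-f_k|$, $|f_n-f_l|$, $n\in\Z$, where $k,l\in\Z$ satisfy $f_k\overline{f_l}\notin\R$;
\item[(b)] $|f_n|$, $|f_{n+1}-f_n|$, $|f_{n+2}-f_n|$, $n\in\Z$, provided that $f_n\overline{f_{n+1}}\notin\R$ for all $n\in\Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g\in PW_B^2$ have the same measurements. By Theorem \ref{models.thm}, one of $g-\lambda f$ and $g-\lambda\overline f$ vanishes on $x_0+\frac1{2B}\Z$ for some unimodular $\lambda$. It belongs to $PW_B^2$, so it is zero.
\end{proof}

\section{Conjugate phase retrieval of functions in a shift-invariant space}\label{sis.sec}

Let $\phi$ be a real-valued function for which the series in \eqref{V.def} converge pointwise. We call $X=\{x_n\}_{n\in\Z}\subset\R$ a \emph{uniqueness set} for $V^p(\phi)$ if no nonzero function in $V^p(\phi)$ vanishes on $X$. The sets of sampling considered in \cite{CWX} have this property, so the following theorem contains \cite[Theorems 4.2 and 4.3]{CWX}.

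\begin{theorem}\label{sis.thm}
Let $X=\{x_n\}_{n\in\Z}$ be a uniqueness set for $V^p(\phi)$, let $f\in V^p(\phi)$, and put $f_n=f(x_n)$. Then each of the families {\rm (a)} and {\rm (b)} in Theorem \ref{pw.thm}, under the condition stated with it, determines $f$ in $V^p(\phi)$, up to a unimodular constant and conjugation.
\end{theorem}

\begin{proof}
Let $g\in V^p(\phi)$ have the same measurements. By Theorem \ref{models.thm}, one of $g-\lambda f$ and $g-\lambda\overline f$ vanishes on $X$ for some unimodular $\lambda$. Since $\phi$ is real-valued, this function belongs to $V^p(\phi)$, and hence it is zero.
\end{proof}

\end{document}
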